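\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{A Short Convergence Proof for\\ Divergence-Regularized Multi-Agent Actor-Critic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divergence regularization penalizes a policy for departing from a target policy. Su and Lu base their multi-agent method DMAC on an iteration that repeatedly solves the regularized Markov decision process (MDP), with the previous solution as the target. Their main theorem says that, from a uniform start, the converged policy is within $\frac{\omega}{1-\gamma}\log|A|$ of optimal. We give a short, self-contained proof of a stronger statement: the policies converge, and their limit is exactly optimal. The $k$-th policy is an explicit function of the accumulated value error. That error increases with $k$, and it is bounded because probabilities are at most one. So it converges, and the policy converges with it. The argument extends to moving-average targets and corrects the published formula for the limit.
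\end{abstract}

\section{Introduction}

An entropy bonus helps a reinforcement learning agent explore, but it also changes which policy is best. One remedy is to penalize the divergence from a target policy instead, and to let the target follow the learner. One then has to show that the resulting policies settle down, and that their limit is good for the original problem.

\citet{DMAC} use this remedy in cooperative multi-agent reinforcement learning (MARL). For a uniform initial policy, their Theorem~1 states that the converged policy $\tilde\pi^*$ of the exact iteration satisfies
\begin{equation}\label{eq:bound}
\|V^{\tilde\pi^*}-V^*\|_\infty\le\frac{\omega}{1-\gamma}\log|A|,
\end{equation}
where $\omega$ is the regularization coefficient, $\gamma$ the discount factor and $A$ the joint action space. Their argument passes through three propositions about the limit and an inductive comparison of two Bellman operators. The delicate point is that the limit exists. When several actions are optimal, convergence of values does not by itself give convergence of policies.

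In this paper, we obtain the existence, the optimality and the form of the limit from one identity. We first solve a single regularized MDP, which is a standard calculation (Lemma~\ref{lem:step}). We then multiply the successive updates and use the fact that a bounded increasing sequence converges (Theorem~\ref{thm:main}). Appendices~\ref{app:step} and~\ref{app:main} contain the whole proof, and it uses no result of \citet{DMAC}. The remaining statements cover variants of the iteration, and two small examples show what cannot be claimed about the limit.

\section{Related Work}

\textbf{MARL.} The analysis of \citet{DMAC} needs repair at three points. Their Proposition~1 infers convergence of policies from convergence of returns. Their Proposition~2 describes the limit using the claim that $c_j\to c>0$ implies $\prod_{j\le k}(c_j/c)\to1$; the claim is false, and so is the proposition (Section~\ref{sec:examples}). Finally, their estimate $\KL(\pi\|\tilde\pi^*)\le\log|A|$ fails when $\pi$ has mass outside the support of $\tilde\pi^*$. The bound \eqref{eq:bound} itself is true.

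\textbf{Regularization.} Lemma~\ref{lem:step} is well known \citep{DPP,Neu,Geist}. We also make no claim to the fact that a moving target removes the bias. \citet{Rawlik} iterate KL-regularized control problems to recover optimal control, and \citet{Neu} identify the iteration as a Bregman proximal method on state-action distributions.

\textbf{Policy convergence.} The shortest earlier route we know to the full statement is the proximal argument of \citet{CT}, applied through that identification. It has two stages. A three-point identity first gives convergence of the values. One then extracts a cluster point, proves it optimal, and shows that the divergence from it to the iterates decreases to zero. \citet{MC} study the regularized optimizers as the coefficient vanishes, and identify their limit by compactness and strict convexity. For the related natural policy gradient update, \citet{Phi} show that the policies form a Cauchy sequence. Closest in spirit is the recent work of \citet{LW} on policy mirror descent with general decomposable mirror maps. They prove by a local rate analysis that the value errors are summable, and deduce policy convergence by a quasi-Fej\'er and cluster-point argument (their Lemma~3.1).

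We share the use of summable errors with \citet{LW}. Adding up successive log-policy updates is familiar from \citet{DPP} and \citet{Vieillard}. Bounding the total error through the log-probability of an optimal action is the usual exponential-weights argument \citep{FS,Agarwal}. Our contribution is to notice that the partial sums bounded in this way are monotone and determine the policy. This removes the second stage altogether. We need no cluster point, Fej\'er argument, local rate, continuity of values in the policy, or convexity in state-action distributions.

\section{Preliminaries}

\textbf{The model} has a finite or countable state space $S$, a finite joint action space $A=A_1\times\dots\times A_n$, a transition kernel $P$, a bounded reward $r$ and a discount factor $\gamma\in[0,1)$. A policy assigns a distribution $\sigma(\cdot|s)$ on $A$ to each state. This is the setting of the analysis of \citet{DMAC}, which conditions on states and, through their Proposition~5, maximizes over all joint distributions. Section~\ref{sec:product} treats the restriction to product policies.

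A policy is \emph{positive} if $\inf_{s,a}\sigma(a|s)>0$. We write $Pv(s,a)=\sum_{s'}P(s'|s,a)v(s')$, and $\mathbb E^\sigma_s$ for expectation under $\sigma$ from $s_0=s$. Formulas and limits without arguments are meant pointwise in $(s,a)$.

\textbf{Value functions} are $V^\sigma(s)=\mathbb E^\sigma_s\sum_{t\ge0}\gamma^tr(s_t,a_t)$ and $V^*=\sup_\sigma V^\sigma$. The Bellman equation $V^*=\max_a(r+\gamma PV^*)$ \citep[Section~6.2]{Puterman} says that the gap
\[
\Delta=V^*-r-\gamma PV^*
\]
is nonnegative and vanishes for at least one action in each state. For every bounded $v:S\to\mathbb R$, telescoping gives
\begin{equation}\label{eq:tele}
\mathbb E^\sigma_s\sum_{t\ge0}\gamma^t\big(v(s_t)-\gamma Pv(s_t,a_t)\big)=v(s).
\end{equation}
Taking $v=V^*$ shows that a policy supported on $\{\Delta=0\}$ has value $V^*$.

\section{Method}

We begin with a fixed target, then let the target move and state the main theorem. Moving averages and product policies follow. The proofs are collected in Appendix~\ref{app:proofs}.

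\subsection{Divergence Regularization}

Fix $\omega>0$. The regularized value of a policy $\sigma$ with target $\rho$ is
\[
V^\sigma_\rho(s)=V^\sigma(s)-\omega\,\mathbb E^\sigma_s\sum_{t\ge0}\gamma^t\KL\big(\sigma(\cdot|s_t)\,\|\,\rho(\cdot|s_t)\big).
\]
We call a policy \emph{optimal for the target $\rho$} if it maximizes this value at every state.

\begin{lemma}\label{lem:step}
For a positive target $\rho$ there is a unique optimal policy $\pi$. It is positive, its regularized value $v=V^\pi_\rho$ is bounded, and
\begin{equation}\label{eq:step}
\pi=\rho\exp\Big(\frac{r+\gamma Pv-v}{\omega}\Big),\qquad V^\rho\le v\le V^\pi .
\end{equation}
\end{lemma}

Consequently $\pi$ is also the unique maximizer of the regularized return from any initial distribution of full support.

\subsection{Target Policy}

Starting from a positive policy $\pi^0$, let $\pi^k$ be optimal for the target $\pi^{k-1}$, and let $v_k$ be its regularized value. This is iteration~(3) of \citet{DMAC}. Put
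\[
p=\inf_{s,a}\pi^0(a|s),\qquad C=\frac{\omega}{1-\gamma}\log\frac1p,\qquad E_k=\sum_{j=1}^k(V^*-v_j).
\]
The accumulated error $E_k$ is the only quantity that we need to control.

\begin{theorem}\label{thm:main}
The functions $E_k$ increase to a limit $E\le C$, and the policies $\pi^k$ converge to
\begin{equation}\label{eq:limit}
\tilde\pi^*=\mathbf 1\{\Delta=0\}\;\pi^0\exp\Big(\frac{E-\gamma PE}{\omega}\Big).
\end{equation}
This policy satisfies $V^{\tilde\pi^*}=V^*$. Moreover, both $v_k$ and $V^{\pi^k}$ increase to $V^*$, and $\|V^{\pi^k}-V^*\|_\infty\le C/k$ for all $k\ge1$.
\end{theorem}

Thus \eqref{eq:bound} holds with left side zero, for every $\omega$. For a uniform start, $C$ is the right side of \eqref{eq:bound}, so that constant in fact bounds the errors of all iterations added together. The theorem also contains Propositions~1 and~3 of \citet{DMAC}: improvement is monotone in both MDPs, and the regularized values tend to the ordinary value of the limit policy.

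\subsection{Moving Average}

\citet[Appendix~A.10]{DMAC} also assert \eqref{eq:bound} for a slowly moving target. Fix $\tau\in(0,1]$ and set $\rho^1=\pi^0$. Let $\pi^k$ be optimal for the target $\rho^k$, with regularized value $v_k$, and let
\begin{equation}\label{eq:average}
\rho^{k+1}=(1-\tau)\rho^k+\tau\pi^k .
\end{equation}
The choice $\tau=1$ is the previous iteration.

\begin{theorem}\label{thm:average}
For every positive $\pi^0$, the sequences $\pi^k$ and $\rho^k$ converge to a common policy whose value is $V^*$. The values $v_k$ are nondecreasing, and $\|V^{\pi^k}-V^*\|_\infty\le C/(\tau k)$ for all $k\ge1$.
\end{theorem}

\subsection{Product Policies}\label{sec:product}

Decentralized agents use product policies $\pi=\prod_i\pi_i$, and the maximizer \eqref{eq:step} need not have this form. If the maximization is restricted accordingly, the bound \eqref{eq:bound} still holds.

\begin{proposition}\label{prop:product}
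Let $\rho^1$ be uniform. Suppose that $\pi^k$ maximizes $V^\sigma_{\rho^k}$ at every state among product policies, and that \eqref{eq:average} is applied either jointly or agent by agent. Then \eqref{eq:bound} holds with $\tilde\pi^*$ replaced by any $\pi^k$ with $k\ge1$, or by any limit point of these policies.
\end{proposition}

In particular, it holds for the converged policy whenever there is one. We do not claim convergence for this restricted iteration.

\section{Didactic Examples}\label{sec:examples}

\textbf{The limit need not be uniform on optimal actions.} Take $\gamma=1/2$, actions $1,2$, states $x,y,z$ and a uniform $\pi^0$. From $x$, action $1$ leads to $y$ and action $2$ leads to $z$. The states $y$ and $z$ are absorbing. All rewards vanish except $r(z,2)=-1$. Then $V^*=0$, and both actions are optimal at $x$.

Since \eqref{eq:limit} sums to one at $y$ and at $z$, we get $E(y)=0$ and $E(z)=2\omega\log2$. Hence $\tilde\pi^*(\cdot|x)=(2/3,1/3)$, whereas Proposition~2 of \citet{DMAC} predicts $(1/2,1/2)$. Also $E(z)=C$, so the bound $E\le C$ is attained.

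\textbf{Product policies can remain suboptimal.} Take one state, two agents with actions $\pm1$, reward $a_1a_2$, and $\omega>1$. Consider a product policy with mean actions $m_1,m_2$. By Pinsker's inequality, its regularized reward against the uniform target is at most $m_1m_2-\omega(m_1^2+m_2^2)/2$. This is negative unless $m_1=m_2=0$. So the restricted iteration stays at the uniform policy, which has value $0$, while $V^*=1/(1-\gamma)$.

\section{Conclusion}

The exact iteration behind DMAC is governed by one bounded increasing sequence, the accumulated value error. Its limit gives the converged policy, and its bound is the constant in the theorem of Su and Lu. Like that theorem, our results concern exact updates and not the sampled algorithm with neural networks.

\begin{thebibliography}{13}

\bibitem[Agarwal et~al.(2021)]{Agarwal}
Agarwal, A., Kakade, S.~M., Lee, J.~D., and Mahajan, G.
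On the theory of policy gradient methods: Optimality, approximation, and distribution shift.
\emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Azar et~al.(2012)]{DPP}
Azar, M.~G., G\'omez, V., and Kappen, H.~J.
Dynamic policy programming.
\emph{Journal of Machine Learning Research}, 13, 2012.

\bibitem[Chen \& Teboulle(1993)]{CT}
Chen, G. and Teboulle, M.
Convergence analysis of a proximal-like minimization algorithm using Bregman functions.
\emph{SIAM Journal on Optimization}, 3(3), 1993.

\bibitem[Freund \& Schapire(1997)]{FS}
Freund, Y. and Schapire, R.~E.
A decision-theoretic generalization of on-line learning and an application to boosting.
\emph{Journal of Computer and System Sciences}, 55(1), 1997.

\bibitem[Geist et~al.(2019)]{Geist}
Geist, M., Scherrer, B., and Pietquin, O.
A theory of regularized Markov decision processes.
In \emph{ICML}, 2019.

\bibitem[Li \& Wei(2026)]{LW}
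Li, W. and Wei, K.
On the policy convergence of policy mirror descent methods.
arXiv:2607.11626, 2026.

\bibitem[Li et~al.(2025)]{Phi}
Li, W., Liu, J., and Wei, K.
$\phi$-Update: A class of policy update methods with policy convergence guarantee.
In \emph{ICLR}, 2025.

\bibitem[M\"uller \& Cayci(2024)]{MC}
M\"uller, J. and Cayci, S.
Optimal rates of convergence for entropy regularization in discounted Markov decision processes.
arXiv:2406.04163, 2024.

\bibitem[Neu et~al.(2017)]{Neu}
Neu, G., Jonsson, A., and G\'omez, V.
A unified view of entropy-regularized Markov decision processes.
arXiv:1705.07798, 2017.

\bibitem[Puterman(1994)]{Puterman}
Puterman, M.~L.
\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
Wiley, 1994.

\bibitem[Rawlik et~al.(2012)]{Rawlik}
Rawlik, K., Toussaint, M., and Vijayakumar, S.
On stochastic optimal control and reinforcement learning by approximate inference.
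In \emph{Robotics: Science and Systems}, 2012.

\bibitem[Su \& Lu(2022)]{DMAC}
Su, K. and Lu, Z.
Divergence-regularized multi-agent actor-critic.
In \emph{ICML}, PMLR 162:20580--20603, 2022. arXiv:2110.00304.

\bibitem[Vieillard et~al.(2020)]{Vieillard}
Vieillard, N., Kozuno, T., Scherrer, B., Pietquin, O., Munos, R., and Geist, M.
Leverage the average: An analysis of KL regularization in reinforcement learning.
In \emph{NeurIPS}, 2020.

\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Lemma~\ref{lem:step}}\label{app:step}

\begin{proof}
On bounded functions $u:S\to\mathbb R$, define
\[
Tu(s)=\omega\log\sum_a\rho(a|s)\exp\Big(\frac{r(s,a)+\gamma Pu(s,a)}{\omega}\Big).
\]
This operator is monotone and satisfies $T(u+c)=Tu+\gamma c$ for constants $c$. It is therefore a $\gamma$-contraction in the sup norm and has a fixed point $v$. Define $\pi$ by the formula in \eqref{eq:step}. The equation $Tv=v$ says that $\pi(\cdot|s)$ sums to one, and $\pi$ is positive because the exponent is bounded.

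Substitute $r=v-\gamma Pv+\omega\log(\pi/\rho)$ into the definition of $V^\sigma_\rho$. By \eqref{eq:tele},
\[
V^\sigma_\rho(s)=v(s)-\omega\,\mathbb E^\sigma_s\sum_{t\ge0}\gamma^t\KL\big(\sigma(\cdot|s_t)\,\|\,\pi(\cdot|s_t)\big).
\]
Thus $V^\sigma_\rho\le v$, with equality at all states exactly when $\sigma=\pi$. In particular, $V^\rho=V^\rho_\rho\le v=V^\pi_\rho\le V^\pi$.
\end{proof}

\subsection{Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
By Lemma~\ref{lem:step}, each $\delta_j=V^*-v_j$ is bounded and nonnegative, so $E_k=\sum_{j\le k}\delta_j$ is nondecreasing in $k$. Since $r+\gamma Pv_j-v_j=\delta_j-\gamma P\delta_j-\Delta$, multiplying the first $k$ updates \eqref{eq:step} gives
\begin{equation}\label{eq:key}
\boxed{\;\pi^k=\pi^0\exp\Big(\frac{E_k-\gamma PE_k-k\Delta}{\omega}\Big).\;}
\end{equation}
Given $s$, choose $a$ with $\Delta(s,a)=0$. As $\pi^k(a|s)\le1$ and $\pi^0(a|s)\ge p$, identity \eqref{eq:key} yields
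\begin{equation}\label{eq:sup}
E_k(s)\le\gamma\|E_k\|_\infty+\omega\log(1/p).
\end{equation}
Taking the supremum over $s$ gives $\|E_k\|_\infty\le C$. Hence $E_k\uparrow E\le C$ and $PE_k\uparrow PE$, so \eqref{eq:key} converges to \eqref{eq:limit}. The limit is a policy because $A$ is finite. It is supported on $\{\Delta=0\}$, so its value is $V^*$.

For the last assertion, Lemma~\ref{lem:step} gives $v_k\le V^{\pi^k}\le v_{k+1}$. Therefore $0\le V^*-V^{\pi^k}\le\delta_k\le E_k/k\le C/k$.
\end{proof}

\subsection{Theorem~\ref{thm:average}}

\begin{proof}
All targets are positive by induction. Define $\delta_k\ge0$ and $E_k$ as before. Lemma~\ref{lem:step} gives $\pi^k=\rho^ke^{x_k}$, where $x_k=(\delta_k-\gamma P\delta_k-\Delta)/\omega\le\delta_k/\omega$. By convexity of the exponential, and since $\delta_k\ge0$,
\[
e^{\tau x_k}\;\le\;1-\tau+\tau e^{x_k}=\frac{\rho^{k+1}}{\rho^k}\;\le\;e^{\delta_k/\omega}.
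\]
Multiplying the left inequalities gives $1\ge p\exp\big(\tau(E_k-\gamma PE_k-k\Delta)/\omega\big)$. So \eqref{eq:sup} holds with $\omega/\tau$ in place of $\omega$, and $E_k\uparrow E\le C/\tau$. In particular, $\delta_k\to0$ and $P\delta_k\to0$.

The right inequalities say that $\rho^{k+1}e^{-E_k/\omega}$ is nonincreasing. Hence $\rho^k$ converges to a policy $\tilde\pi^*$, and by \eqref{eq:average} so does $\pi^k$. Passing to the limit in $\pi^k=\rho^ke^{x_k}$ gives $\tilde\pi^*=\tilde\pi^*e^{-\Delta/\omega}$. Thus $\tilde\pi^*$ is supported on $\{\Delta=0\}$ and has value $V^*$.

Finally, convexity of $\KL$ in its second argument gives $\KL(\pi^k\|\rho^{k+1})\le\KL(\pi^k\|\rho^k)$ at every state. Therefore
\begin{equation}\label{eq:mono}
v_{k+1}\ge V^{\pi^k}_{\rho^{k+1}}\ge V^{\pi^k}_{\rho^k}=v_k,
\end{equation}
and $0\le V^*-V^{\pi^k}\le\delta_k\le E_k/k\le C/(\tau k)$.
\end{proof}

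\subsection{Proposition~\ref{prop:product}}

\begin{proof}
Put $v_k=V^{\pi^k}_{\rho^k}$. The chain \eqref{eq:mono} still holds, because $\pi^k$ is a candidate at step $k+1$. (For agentwise averaging, apply convexity to each agent and add the divergences.) Let $\pi^*$ be a deterministic policy supported on $\{\Delta=0\}$. It is a product policy, and its divergence from the uniform policy is $\log|A|$ at every state. Hence
\[
V^*\ge V^{\pi^k}\ge v_k\ge v_1\ge V^{\pi^*}_{\rho^1}=V^*-\frac{\omega}{1-\gamma}\log|A|.
\]
This passes to limit points because $V^\sigma(s)$ is continuous under pointwise convergence of $\sigma$. Indeed, finite-horizon values are continuous by induction and bounded convergence, and the discounted tails are uniformly small.
\end{proof}

\end{document}
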